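# Additive Quantization Pays for the Norm in Every Codebook

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale quantization stores a separate scale for each data point because product quantization performs poorly when norms vary. We ask whether general additive codebooks can absorb this variation without a scale, and determine what they lose. For Gaussian directions with a random norm, the best additive code with $K$ large codebooks wastes $\Phi+o(1)$ nats *per codebook*. The constant $\Phi$ solves a convex problem over one-dimensional distributions, and is positive unless the norm scale is constant. The lower bound holds for every encoder and for arbitrary codewords, including very long ones that cancel each other. It implies an exponential separation in lookup table size. To come within a factor $1+\epsilon$ of Shannon's bound in high dimension, an additive code needs $\exp(\Theta(1/\epsilon))$ entries per table, whereas $\mathrm{poly}(1/\epsilon)$ entries suffice with one shared scale.

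## 1 Introduction

Quantization based similarity search is fast because the inner product of a query with a compressed point is a sum of table lookups. The general code with this property is an *additive code* [3]. It has $K$ codebooks of $l$ words $c_k(i)\in\mathbb R^d$ each, and approximates a data point by

$$y(i)=c_1(i_1)+\cdots+c_K(i_K),\qquad i\in[l]^K. \tag{1}$$

Product quantization (PQ) [2], with or without a rotation, is the case where the codebooks lie in orthogonal subspaces. Residual, stacked and composite quantizers also have the form (1). A coarse quantizer with at most $l$ centers is one more codebook.

*Multiscale quantization*, due to Wu et al. [1], leaves this class. It approximates a point by $w\,y(i)$, where $w$ is one of $p$ scalar levels.

### 1.1 Motivation of the Question

Wu et al. show empirically that the error of PQ grows with the variance of the norms, even when directions are uniformly random. They also remark, without proof, that additive codebooks leave this problem unaddressed. Is that a shortcoming of the training algorithms, or of the form (1) itself?

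An unstructured quantizer pays for the norm once, at a negligible cost in high dimension. Dividing each codebook into $p$ parts, one per scale, pays for it $K$ times. An additive code has much room between these extremes, since its words may have any lengths and may reinforce or cancel one another.

Experiments do not settle the matter. Dai et al. [4] find that spending one of eight codebooks on the norm slightly *increases* the error of residual quantization.

We show that the cost is proportional to $K$, and we find the constant.

### 1.2 Related Works

**Explicit Norms.** Coding gain and shape separately is classical [5], and is used for search in [1, 4]. These works give constructions. They do not bound the error of the best code that has no gain.

**Sparse Regression Codes.** These are additive codes with Gaussian words. Venkataramanan and Tatikonda [6] prove that they attain the Gaussian rate-distortion function when $l$ is a sufficiently large power of $K$. Their scheme transmits a quantized norm. The efficient encoder of [7] uses exponentially decaying word energies, and that profile is the extreme case of our constraint (3). Random codebooks with a mismatched distribution are studied in [8].

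**Limits of Product Codes.** Recent work compares vector, product and scalar quantization [9], analyzes PQ in a Zador-type model [10], and separates scalar product codes from spherical codes [11]. These results concern Cartesian products. We know of no earlier bound on the cost of norm variance for unrestricted additive codes.

**Proof Techniques.** The lower bound uses the method of weakening correlations by conditioning on a few coordinates [12, 13]. The upper bound uses soft covering [14] and Talagrand's transportation inequality [15], with codewords grouped by overlap as in [6]. The formula for $\Phi$ is a constrained version of the minimum average redundancy in universal coding [16]. Standard facts about entropy and types are in [17].

### 1.3 Contributions

Our main result is the exact leading term of the excess error of optimal additive codes on Gaussian scale mixtures (Theorem 1). From it we obtain (a) an exponential separation between additive and multiscale codes (Theorem 2), and (b) closed forms for the loss when the norms vary slightly or widely (Proposition 3). The main step is to show that the words selected by *any* nearly optimal additive code are nearly orthogonal, once $o(d)$ dimensions and $o(d)$ nats are set aside.

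## 2 Methodology

A data point is $\sigma G$, where $G\sim\mathcal N(0,\mathrm{Id}_d)$. The scale $\sigma$ is independent of $G$, lies in a fixed interval $[s_0,s_1]\subset(0,\infty)$, and has $\mathbb E\sigma^2=1$. For an additive code, put

$$D_s=\frac1d\,\mathbb E\min_i\|sG-y(i)\|^2 .$$

Let $D^*(d,K,l)$ be the infimum of $\mathbb E D_\sigma$ over all additive codes. Write $b=d/K$ for the number of dimensions per codebook and $R_d=K\ln l/d$ for the rate in nats.

Shannon's bound says $D_s\ge s^2e^{-2R_d}$. We define the *overhead* $\rho_s\ge0$ by

$$D_s=s^2\exp(-2R_d+2\rho_s/b). \tag{2}$$

Thus $\rho_s$ is the number of nats wasted per codebook at scale $s$. Unless stated otherwise, limits are taken along sequences with $K,l\to\infty$ and $R_d\to R\in(0,\infty)$. In particular $b\to\infty$.

### 2.1 Energy Profiles

Informally, a word of squared length $vb$ has *energy* $v$. Suppose the selected words are orthogonal. A fraction $\theta$ of them carries rate $R\theta$, so by Shannon's bound it can account for variance at most

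$$g_s(\theta)=s^2(1-e^{-2R\theta})$$

per coordinate. All the words together must account for $g_s(1)$.

For a law $P$ on $[0,\infty)$, let $e_P(\theta)$ be the integral of its quantile function over $[1-\theta,1]$. This is the energy in the top $\theta$ fraction of $P$. The admissible profiles at scale $s$ are

$$\mathcal P_s=\{P:\ e_P\le g_s\text{ on }[0,1],\ \ e_P(1)=g_s(1)\}. \tag{3}$$

The extreme member is the law of $V_s=g_s'(\Theta)=2Rs^2e^{-2R\Theta}$, with $\Theta$ uniform on $[0,1]$.

We have $\int(v-a)_+dP=\max_\theta\,(e_P(\theta)-a\theta)$. Hence $e_P\le g_s$ is equivalent to

$$\int(v-a)_+\,dP\ \le\ \Gamma_s(a):=\max_{0\le\theta\le1}\,(g_s(\theta)-a\theta)=\mathbb E(V_s-a)_+\qquad\text{for all }a\ge0. \tag{4}$$

To recover $e_P(\theta)\le g_s(\theta)$ from (4), take $a=g_s'(\theta)$. Since $g_s$ is strictly concave, every $P\in\mathcal P_s$ gives full mass to the open interval $N_s=(2Rs^2e^{-2R},\,2Rs^2)$.

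### 2.2 Optimization Problem

The codebooks contain one distribution $Q$ of energies, whatever the scale of the data. Selecting words with profile $P$ from this supply loses $\mathrm{KL}(P\|Q)$ nats per codebook. We therefore define

$$J_s(Q)=\inf_{P\in\mathcal P_s}\mathrm{KL}(P\|Q),\qquad \Phi=\inf_Q\ \mathbb E\big[\sigma^2J_\sigma(Q)\big], \tag{5}$$

where $Q$ ranges over laws on $[0,\infty]$. The function $s\mapsto J_s(Q)$ is lower semicontinuous, hence measurable.

Put $B=2Rs_1^2$. Conditioning $Q$ on $[0,B]$ does not increase the objective, so we may restrict to such $Q$. Taking $Q$ uniform and $P$ the law of $V_s$ shows that $\Phi<\infty$.

## 3 Analysis

### 3.1 Additive Codes

The informal argument above assumes orthogonality. It nevertheless gives the right answer over all codes.

**Theorem 1.** *Suppose that $l\to\infty$, $R_d\to R\in(0,\infty)$ and $K/(\ln l)^3\to\infty$. Then*

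$$D^*(d,K,l)=e^{-2R_d}\Big(1+(2\Phi+o(1))\frac Kd\Big).$$

*The lower bound holds whenever $K,l\to\infty$ and $R_d\to R$.*

Appendix A proves the lower bound and Appendix B proves the upper bound.

The formula also holds for points with a uniform direction and norm exactly $\sigma\sqrt d$, as in the synthetic experiment of [1]. Indeed $\mathbb E(\|G\|-\sqrt d)^2\le2$, so the root mean squared error per coordinate changes by at most $\sqrt{2/d}=o(K/d)$.

### 3.2 Multiscale

Now fix $l$ and $R$, set $d=\lceil K\ln l/R\rceil$, and define the relative excess error

$$\Delta(l)=\limsup_{K\to\infty}\ e^{2R}D^*(d,K,l)-1 .$$

Define $\Delta(l,p)$ in the same way for multiscale codes $\{w\,y(i):w\in W\}$ with $|W|=p$. The extra $\ln p$ nats do not affect the limiting rate.

**Theorem 2.** *Suppose that $\sigma$ is not constant.*

*(a) We have $\Phi>0$. As $\epsilon\to0$, the least $l$ with $\Delta(l)\le\epsilon$ is $\exp\big((2R\Phi+o(1))/\epsilon\big)$.*

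*(b) There are $c,C>0$, depending only on $R,s_0,s_1$, such that $\Delta(l,p)\le C(l^{-c}+1/p)$.*

Part (b) is a quantitative form of the known optimality of sparse regression codes [6], and serves as the point of comparison for (a). See Appendix C for a proof.

### 3.3 Size of the Loss

**Proposition 3.** *Fix $R>0$.*

*(a) Suppose that $\sigma$ takes finitely many values $\sigma_1<\sigma_2<\cdots$, and put $\pi_j=\sigma_j^2\Pr(\sigma=\sigma_j)$. Then $\Phi\le H(\pi)$, with equality if and only if $\sigma_{j+1}/\sigma_j\ge e^R$ for all $j$.*

*(b) As $\|\sigma^2-1\|_\infty\to0$,*

$$\Phi=(1+o(1))\,\frac{\operatorname{Var}(\sigma^2)}{2(R\coth R-1)} .$$

See Appendix C for a proof. By (a), dividing every codebook among the scales is optimal exactly when the scales are far apart. For closer scales, it is better to let them share words of many lengths.

The coefficient of $\operatorname{Var}(\sigma^2)$ in (b) is about $12.6$, $3.22$, $0.88$ and $0.28$ at $\frac12$, $1$, $2$ and $4$ bits per coordinate. Small variations in norm thus waste the most per codebook at low bitrates.

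## 4 Conclusions

No choice of additive codebooks or encoder removes the cost of norm variance in this model. The scale has to be expressed through the energies of the selected words, and this wastes $\Phi$ nats per codebook. A shared multiplier removes the loss.

The results are asymptotic, and we make no numerical claim for $l=16$ or $l=256$. The upper bounds use exact nearest-codeword encoding. Whether an efficient encoder attains $\Phi$ is left open.

## References

[1] X. Wu, R. Guo, A. T. Suresh, S. Kumar, D. Holtmann-Rice, D. Simcha, F. X. Yu. Multiscale quantization for fast similarity search. *NIPS*, 2017.

[2] H. Jégou, M. Douze, C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

[3] A. Babenko, V. Lempitsky. Additive quantization for extreme vector compression. *CVPR*, 2014.

[4] X. Dai, X. Yan, K. K. W. Ng, J. Liu, J. Cheng. Norm-explicit quantization: Improving vector quantization for maximum inner product search. *AAAI*, 2020.

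[5] M. Sabin, R. M. Gray. Product code vector quantizers for waveform and voice coding. *IEEE Trans. ASSP*, 1984.

[6] R. Venkataramanan, S. Tatikonda. The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. arXiv:1401.5272.

[7] R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*, 2014.

[8] I. Kontoyiannis, R. Zamir. Mismatched codebooks and the role of entropy-coding in lossy data compression. arXiv:cs/0511009.

[9] X. Fang, W. Mou, Y. Yuan, D. Kong, T. G. J. Rudner. A unified rate-distortion perspective on vector, product, and scalar quantization. arXiv:2609.02107.

[10] E. Liberty, A. Padaki, A. Ingber. Provably near-optimal PQ in the extended Zador model. arXiv:2611.31579.

[11] B. Zadeh, G. A. Constantinides. Direction-preserving number representations. arXiv:2605.07662.

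[12] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[13] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[14] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[15] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

[16] L. D. Davisson. Universal noiseless coding. *IEEE Trans. Inf. Theory*, 1973.

[17] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## Appendix A Proof of the Lower Bound

We write $\Pi_F$ for the orthogonal projection onto $F$ and $\mathrm{MI}$ for mutual information. Throughout this appendix $b$ is large and $T=\ln\ln b$.

We use three Gaussian estimates. Let $X\sim\mathcal N(0,s^2\mathrm{Id}_d)$, let $\Omega$ be discrete with entropy at most $h$, and let $F(\Omega)$ be a subspace of dimension at most $m$. For every function $f$,

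$$\mathbb E\|X-f(\Omega)\|^2\ge ds^2e^{-2h/d},\qquad \mathbb E\|\mathbb E[X|\Omega]\|^2\le2s^2h,\qquad \mathbb E\|\Pi_{F(\Omega)}X\|^2\le s^2(4h+2m). \tag{6}$$

The first is Shannon's bound, and the second follows from it with $f=\mathbb E[X|\Omega]$. For the third, apply the variational inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^f$ to the joint and product laws of $(X,\Omega)$, and use $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$.

### A.1 Long words

Call a word *$F$-long* if its squared distance from the subspace $F$ exceeds $Tb$. The first lemma limits the use of long words that cancel.

**Lemma 1.** *Every additive code has a subspace $F$ of dimension at most $d/\sqrt b$ with the following property. Let $I\in[l]^K$ be any random index with $H(I)\ge K(\ln l-\rho)$, and put $Y=y(I)$. Then the expected fraction $\beta$ of the words $c_k(I_k)$ that are $F$-long satisfies*

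$$\beta\le\frac{8\,\mathbb E\|Y\|^2}{Td}+O\Big(\frac{\rho+1}{\ln b}\Big).$$

*Proof.* We hide each selected word among decoys, and show that a noisy copy of $Y$ identifies most of the long ones.

Let $\lambda_k(F)$ be the fraction of $F$-long words in codebook $k$, and let $\lambda(F)$ be its average over $k$. Choose $F$ to minimize $\lambda(F)+\dim F/(K\sqrt b)$. Comparison with $F=\{0\}$ gives the dimension bound. Put $n=\lfloor b^{1/5}\rfloor$. By minimality, adding $nK$ vectors to $F$ lowers $\lambda$ by at most $n/\sqrt b$.

Draw positions $t_1,\dots,t_K\in[n]$ uniformly and independently. Form an array $M\in[l]^{K\times n}$ with $M_{k,t_k}=I_k$ and with independent uniform decoys in all other cells. The word of cell $(k,j)$ is $c_k(M_{kj})$. Since $H(t,M)=K\ln n+H(I)+(n-1)K\ln l$ and $H(M)\le nK\ln l$,

$$H(t\mid M)\ge K\ln n-K\rho. \tag{7}$$

Let $F_{kj}$ be spanned by $F$ and the words of all cells other than $(k,j)$. Let $F_M$ be spanned by $F$ and the words of all cells. Call a cell *isolated* if its word is $F_{kj}$-long.

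Given $t$, a decoy is independent of the other cells. So the probability that a decoy in row $k$ is $F$-long but not isolated is

$$\mathbb E[\lambda_k(F)-\lambda_k(F_{kj})\mid t]\le\mathbb E[\lambda_k(F)-\lambda_k(F_M)\mid t].$$

Summing over cells, the expected number of such decoys is at most $Kn^2/\sqrt b$.

For an isolated cell, let $z$ be the component of its word orthogonal to $F_{kj}$, and put $f_{kj}=z/\|z\|^2$. This vector is determined by $M$, and

$$\|f_{kj}\|^2<1/(Tb),\qquad \langle f_{kj},Y\rangle=\mathbf 1\{t_k=j\}.$$

Let $Y'=Y+\tau G'$, where $G'$ is an independent standard Gaussian vector and $\tau^2=Tb/(16\ln n)$. Thresholding $\langle f_{kj},Y'\rangle$ at $1/2$ recovers the indicator except with probability at most $n^{-2}$.

Guess $t_k$ from $(M,Y')$ as follows. Discard the isolated cells of row $k$ that test negative, and choose the first remaining $F$-long cell. If there is none, guess arbitrarily. The guess is correct if the selected word is $F$-long, every $F$-long decoy in the row is isolated, and all tests in the row are correct. So the success probability, averaged over $k$, is some $\alpha\ge\beta-n^2/\sqrt b-1/n$.

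Fano's inequality gives $H(t\mid M,Y')\le K\ln2+K(1-\alpha)\ln n$. Since $(t,M)$ determines $Y$, the Gaussian channel bound gives $\mathrm{MI}(t;Y'\mid M)\le\mathbb E\|Y\|^2/(2\tau^2)$. Combining these with (7),

$$\alpha\le\frac{8\,\mathbb E\|Y\|^2}{Td}+\frac{\rho+\ln2}{\ln n}.\qquad\square$$

### A.2 Energies of an arbitrary code

Fix this $F$. From now on, *long* means $F$-long, and the other words are *short*. The matrix

$$\frac1l\sum_{c_k(i)\text{ short}}(\Pi_{F^\perp}c_k(i))(\Pi_{F^\perp}c_k(i))^\top$$

has trace at most $Td$. Let $F_0$ be spanned by $F$ and the eigenvectors with eigenvalue above $T^2$. Put $w_k(i)=\Pi_{F_0^\perp}c_k(i)$ for short words and $w_k(i)=0$ for long words. Then

$$\dim F_0=o(d),\qquad\|w_k(i)\|^2\le Tb,\qquad\frac1l\sum_{k,i}w_k(i)w_k(i)^\top\preceq T^2\,\mathrm{Id}. \tag{8}$$

Define the energy of a word as $v_k(i)=\|w_k(i)\|^2/b$. Let $Q_d$ be its law for uniform $(k,i)$. These definitions do not depend on the scale of the data.

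Now fix $s$, and consider a sequence of codes along which $\rho=\rho_s$ is bounded. Let $X=sG$, let $I$ index its nearest codeword, and put $Y=y(I)$ and $Z=\mathbb E[X|I]$. We have $dD_s=\mathbb E\|X-Z\|^2+\mathbb E\|Z-Y\|^2$. Hence (2) and (6) give

$$H(I)\ge K(\ln l-\rho),\qquad\mathbb E\|Z-Y\|^2=o(d),\qquad\mathbb E\|Z\|^2=d\,g_s(1)+o(d). \tag{9}$$

In particular, $\beta\to0$ by Lemma 1.

Let $P_d$ be the law of $v_k(I_k)$ for uniform $k$. By data processing,

$$\mathrm{KL}(P_d\|Q_d)\le\frac1K\sum_k(\ln l-H(I_k))\le\rho. \tag{10}$$

It remains to show that limits of $P_d$ are admissible. We abbreviate $w_k=w_k(I_k)$.

**Lemma 2.** *Fix $a\ge0$ and let $A=\{k:v_k(I_k)>a\}$. There is a function $\Omega$ of $I$ that determines $A$ and has $H(\Omega)=o(d)$, and there are vectors $u_k=u_k(\Omega,I_k)$, such that*

*(i) $\|u_k\|\le\|w_k\|$ and $\sum_k\mathbb E(\|w_k\|^2-\|u_k\|^2)=o(d)$;*

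*(ii) $\sum_{k\ne k'}\mathbb E\,\big|\mathbb E[\langle u_k,u_{k'}\rangle\mid\Omega]\big|=o(d)$;*

*(iii) $\mathbb E\|Z-\sum_ku_k\|^2=o(d)$.*

*Proof.* **Choice of $\Omega$.** For each $k$, let $L$ record whether the selected word is long, has $k\in A$, or is neither. If the word is long, let $L$ also record $I_k$. Then $H(L)\le K\ln3+\beta K\ln l$. For $S\subset[K]$ and $k\notin S$, put

$$\delta(k|S)=\Pr(c_k(I_k)\text{ is short})\ln l-H(I_k\mid L,I_S).$$

This is nonnegative and increasing in $S$. Order $[K]$ in any way, and let $S_k$ be the set of predecessors of $k$. The chain rule gives

$$\sum_k\delta(k|S_k)=(1-\beta)K\ln l-H(I)+H(L)\le K\rho',\qquad\rho'=\rho+\ln3. \tag{11}$$

Let $\delta_j$ be the average of $\delta(k|S)$ over $|S|=j$ and $k\notin S$. The sequence $\delta_j$ is nondecreasing, and its sum is at most $K\rho'$. With $m=\lceil K/T^2\rceil\le K/2$, we get $\delta_m\le2\rho'$. So $\delta_{j+1}-\delta_j\le2\rho'/m$ for some $j<m$.

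This difference is the average of $\mathrm{MI}(I_k;I_{k'}\mid L,I_S)$ over $|S|=j$ and distinct $k,k'\notin S$. We can therefore fix $S$ with $|S|\le K/T^2$ such that $\Omega=(L,I_S)$ satisfies

$$\sum_{k\ne k'}\mathrm{MI}(I_k;I_{k'}\mid\Omega)\le2\rho'KT^2. \tag{12}$$

Also $H(\Omega)\le K\ln3+(\beta+T^{-2})K\ln l=o(d)$.

Call $k$ *active* if $k\notin S$ and its selected word is short. The variable $\Omega$ determines the active set and all inactive indices. Let $p_k$ be the law of $I_k$ given $\Omega$. Placing $S$ first in (11) and using monotonicity,

$$\mathbb E\sum_{k\text{ active}}\mathrm{KL}(p_k\|\mathrm{Unif}[l])=\sum_{k\notin S}\delta(k|S)\le K\rho'. \tag{13}$$

**Choice of $u_k$.** Let $E=E(\Omega)\subset F_0^\perp$ be spanned by the vectors $\mathbb E[w_k|\Omega]$ for active $k$, together with the eigenvectors of $\sum_{k\text{ active}}\mathbb E[w_kw_k^\top|\Omega]$ whose eigenvalue exceeds $\sqrt b$. Then $\dim E\le K+Td/\sqrt b$.

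Put $u_k=\Pi_{E^\perp}w_k$ for active $k$, and $u_k=0$ otherwise. By construction,

$$\mathbb E[u_k|\Omega]=0,\qquad\Sigma:=\sum_k\mathbb E[u_ku_k^\top|\Omega]\preceq\sqrt b\,\mathrm{Id},\qquad\operatorname{tr}\Sigma\le Td. \tag{14}$$

Let $\Lambda=b^{1/4}$ and $\phi(x)=x\ln x-x+1\ge0$, so that $\mathrm{KL}(\mu\|\nu)=\mathbb E_\nu\phi(d\mu/d\nu)$. We will use

$$(x-1)^2\le2\Lambda\phi(x)\quad(0\le x\le\Lambda),\qquad x\le\frac{\phi(x)}{\ln\Lambda-1}\quad(x>\Lambda). \tag{15}$$

**Proof of (i).** The inactive $k$ contribute at most $|S|Tb\le d/T$. An active $k$ contributes $\|\Pi_Ew_k\|^2$. Split its conditional expectation according to whether $lp_k(I_k)\le\Lambda$. By (8), (13) and (15), the total is at most

$$\Lambda T^2\Big(K+\frac{Td}{\sqrt b}\Big)+\frac{Tb\cdot K\rho'}{\ln\Lambda-1}=o(d).$$

**Proof of (ii).** Given $\Omega$, let $x_{kk'}$ be the density of the law of $(I_k,I_{k'})$ with respect to $p_k\otimes p_{k'}$. By (14),

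$$\mathbb E[\langle u_k,u_{k'}\rangle|\Omega]=\mathbb E_{p_k\otimes p_{k'}}\big[(x_{kk'}-1)\langle u_k,u_{k'}\rangle\big],$$

$$\sum_{k\ne k'}\mathbb E_{p_k\otimes p_{k'}}\langle u_k,u_{k'}\rangle^2\le\operatorname{tr}\Sigma^2\le Td\sqrt b.$$

Where $x_{kk'}\le\Lambda$, apply Cauchy–Schwarz. Elsewhere, use $|\langle u_k,u_{k'}\rangle|\le Tb$. By (12) and (15), the sum in (ii) is at most

$$\sqrt{4\Lambda\rho'KT^2\cdot Td\sqrt b}+\frac{Tb\cdot2\rho'KT^2}{\ln\Lambda-1}=O\Big(\frac{T^{3/2}d}{b^{1/8}}+\frac{T^3d}{\ln b}\Big)=o(d).$$

**Proof of (iii).** Let $\Pi$ project onto $(F_0+E)^\perp$. The vector $\Pi Y-\sum_ku_k$ is determined by $\Omega$, so $\sum_ku_k=\Pi(Y-\mathbb E[Y|\Omega])$. Therefore

$$Z-\sum_ku_k=\Pi_{F_0+E}Z+\Pi\,\mathbb E[X|\Omega]+\Pi\big(Z-Y-\mathbb E[Z-Y|\Omega]\big).$$

The first term equals $\mathbb E[\Pi_{F_0+E}X\mid I]$. By Jensen's inequality and (6), the first two terms have mean square $o(d)$. By (9), so does the third. $\square$

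### A.3 Completing the proof

**Limits of $P_d$ are admissible.** Put $U=\sum_ku_k$ and $U_A=\sum_{k\in A}u_k$. Parts (i) and (ii) give $\mathbb E\|U\|^2=d\int v\,dP_d+o(d)$. With (iii) and (9), this shows

$$\int v\,dP_d\to g_s(1). \tag{16}$$

Let $\theta=P_d(v>a)$ and $\eta=\int_{v>a}v\,dP_d$. Since $\Omega$ determines $A$, parts (i) and (ii) show that $\mathbb E\|U_A\|^2$ and $\mathbb E\langle U,U_A\rangle$ both equal $d\eta+o(d)$. As $U_A$ is a function of $I$, part (iii) gives $\mathbb E\langle X,U_A\rangle=\mathbb E\langle Z,U_A\rangle=d\eta+o(d)$. Hence

$$\mathbb E\|X-U_A\|^2=d(s^2-\eta)+o(d).$$

On the other hand, $U_A$ is a function of $(\Omega,I_A)$, which has entropy at most $\theta K\ln l+o(d)$. So (6) gives $\eta\le g_s(\theta)+o(1)$. It follows that

$$\int(v-a)_+dP_d=\eta-a\theta\le\Gamma_s(a)+o(1)\qquad\text{for each fixed }a\ge0.$$

Since $\Gamma_s(2Rs^2)=0$, neither mass nor mean escapes to infinity. By (4) and (16), every weak limit point of $P_d$ lies in $\mathcal P_s$.

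**Averaging over scales.** Take any sequence of codes. Pass to a subsequence that attains $\liminf b(e^{2R_d}\mathbb ED_\sigma-1)$ and along which $Q_d$ converges weakly to a law $Q$ on the compact space $[0,\infty]$.

For each $s$ we claim that $\liminf\rho_s\ge J_s(Q)$. If the left side is finite, choose a further subsequence that attains it and along which $P_d$ converges. The limit lies in $\mathcal P_s$, and the claim follows from (10) and the joint lower semicontinuity of KL.

By (2), $b(e^{2R_d}\mathbb ED_\sigma-1)\ge2\,\mathbb E[\sigma^2\rho_\sigma]$. Fatou's lemma now gives

$$\liminf\ b\,(e^{2R_d}\mathbb ED_\sigma-1)\ge2\,\mathbb E[\sigma^2J_\sigma(Q)]\ge2\Phi.\qquad\square$$

## Appendix B Proof of the Upper Bound

Write $\bar\theta=\min(\theta,1-\theta)$ and

$$\psi_{P,s}(\theta)=-\tfrac12\ln\big(1-e_P(\theta)/s^2\big).$$

The condition $e_P\le g_s$ reads $\psi_{P,s}(\theta)\le R\theta$.

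### B.1 Random codebooks with several energies

**Lemma 3.** *Let $P$ be a law on a finite set $\mathcal V\subset(0,\infty)$, with every $KP(v)$ an integer. Suppose that each codebook contains $l_v$ words drawn from $\mathcal N(0,\frac vK\mathrm{Id})$ for each $v\in\mathcal V$, all independently. Put*

$$D=s^2-e_P(1),\qquad h=\sum_vP(v)\ln\frac{l_v}{P(v)},\qquad\psi=\psi_{P,s}.$$

*Suppose that the numbers $P(v)$, $l_v/l$, $s^2/v$ and $D/s^2$ are all at least $\kappa>0$, and that*

$$b\,\psi(1)\le h,\qquad\psi(\theta)\le\theta\psi(1)-\kappa\bar\theta\quad(0\le\theta\le1). \tag{17}$$

*Then, for $b\ge C$, the average of $D_s$ over codes satisfies*

$$\sqrt{\mathbb E_{\rm code}D_s}\le\sqrt D+Cs\,(d^{-1/4}+e^{-cb}),$$

*where $c,C>0$ depend only on $\kappa$.*

*Proof.* Give each of these words its label $v$. Let $\mathcal T$ be the set of index vectors whose labels have empirical law exactly $P$. Let $I$ be uniform on $\mathcal T$, and put $\tilde X=y(I)+\sqrt D\,G$.

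Write $\varphi_x$ for the density of $\mathcal N(0,x\,\mathrm{Id})$. Given the code, $\tilde X$ has density $f=|\mathcal T|^{-1}\sum_{i\in\mathcal T}\varphi_D(\cdot-y(i))$. We bound

$$\mathbb E_{\rm code}\mathrm{KL}(f\|\varphi_{s^2})=\mathbb E\ln\frac{f(\tilde X)}{\varphi_{s^2}(\tilde X)}.$$

**Overlaps.** Assign probability $q(j)=P(v)/l_v$ to a word $j$ with label $v$. The product measure is constant on $\mathcal T$. By the method of types, it gives $\mathcal T$ mass at least $(K+1)^{-|\mathcal V|}$.

The terms $\ln q(I_k)+h$ are bounded by $C$ in absolute value and sum to zero. So, for $S\subset[K]$ with $|S|=\theta K$, the fraction of $i\in\mathcal T$ that agree with $I$ on $S$ is at most

$$(K+1)^{|\mathcal V|}\prod_{k\in S}q(I_k)\le(K+1)^{|\mathcal V|}\exp(-\theta Kh+CK\bar\theta). \tag{18}$$

Let $y_S=\sum_{k\in S}c_k(I_k)$. Let $e_S\le e_P(\theta)$ be the sum of the labels of these words, divided by $K$. Put

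$$G_S=\frac{\tilde X-y_S}{\sqrt{s^2-e_S}},\qquad\xi_S=\tfrac12\big(\|G_\emptyset\|^2-\|G_S\|^2\big).$$

Condition on $I$, the selected words and $G$. If $i\in\mathcal T$ agrees with $I$ exactly on $S$, then the conditional mean of $\varphi_D(\tilde X-y(i))/\varphi_{s^2}(\tilde X)$ is

$$\frac{\varphi_{s^2-e_S}(\tilde X-y_S)}{\varphi_{s^2}(\tilde X)}\le\exp(d\psi(\theta)+\xi_S).$$

For $b$ large, Jensen's inequality, (17) and (18) give

$$\mathbb E_{\rm code}\mathrm{KL}(f\|\varphi_{s^2})\le|\mathcal V|\ln(K+1)+\mathbb E\ln\sum_S\exp(-\kappa d\bar\theta/2+\xi_S). \tag{19}$$

**Fluctuations.** Given $I$ alone, each $G_S$ is a standard Gaussian vector. For $S\subset S'$, corresponding coordinates of $G_S$ and $G_{S'}$ have squared correlation $1-\gamma$, where

$$\gamma=\frac{e_{S'}-e_S}{s^2-e_S}\le\min\Big(1,\frac{C|S'\setminus S|}K\Big).$$

Thus $\xi_{S'}-\xi_S$ has the law of $\sqrt\gamma$ times the inner product of two independent standard Gaussian vectors. Its moment generating function is $(1-t^2\gamma)^{-d/2}$, which is at most $e^{t^2\gamma d}$ for $|t|\le\frac12$.

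Put $\xi_S'=\xi_S$ if $\theta\le\frac12$, and $\xi'_S=\xi_S-\xi_{[K]}$ otherwise. Then $\mathbb Ee^{t\xi_S'}\le e^{Ct^2d\bar\theta}$ and $\mathbb E|\xi_{[K]}|\le\sqrt d$.

Fix $t\in(0,\frac12]$ with $Ct\le\kappa/4$. We use $\ln\sum x_S\le t^{-1}\ln\sum x_S^t$, followed by Jensen's inequality. The last term of (19) is then at most

$$\sqrt d+\frac1t\ln\sum_Se^{-t\kappa d\bar\theta/4}\le\sqrt d+\frac1t\ln\Big(2(1+e^{-t\kappa b/4})^K\Big).$$

Hence $\mathbb E_{\rm code}\mathrm{KL}(f\|\varphi_{s^2})\le C(\sqrt d+Ke^{-cb})$.

**Distortion.** Talagrand's inequality [15] states that the quadratic Wasserstein distance satisfies $W_2(f,\varphi_{s^2})^2\le2s^2\,\mathrm{KL}(f\|\varphi_{s^2})$. The distance to the code is 1-Lipschitz, and its mean square under $f$ is at most $dD$. So $\sqrt{dD_s}\le\sqrt{dD}+W_2(f,\varphi_{s^2})$. Taking $L^2$ norms over the code proves the lemma. $\square$

### B.2 Strict profiles

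Call $P\in\mathcal P_s$ *strict for $s$* if its support is a compact subset of $N_s$ and $e_P<g_s$ on $(0,1)$. The point mass at $g_s(1)$ is an example.

**Lemma 4.** *Let $P$ be strict for $s$. Let $s_n\to s$, and let $P_n\to P$ weakly, with all supports in one compact subset of $N_s$. Then there is $\kappa>0$ such that, for large $n$,*

$$\psi_{P_n,s_n}(\theta)\le\theta\,\psi_{P_n,s_n}(1)-\kappa\bar\theta\qquad(0\le\theta\le1).$$

*In particular, if $P_n$ has mean $g_{s_n}(1)$, then it is eventually strict for $s_n$.*

*Proof.* The functions $\psi_n=\psi_{P_n,s_n}$ converge uniformly to $\psi_{P,s}$. This limit equals $R$ at $1$ and is less than $R\theta$ on $(0,1)$.

Almost everywhere, $\psi_n'=e_{P_n}'/(2(s_n^2-e_{P_n}))$, and $e_{P_n}'$ lies in the given compact subset of $N_s$. So for some $\kappa>0$ and all large $n$, we have $\psi_n'\le R-2\kappa$ on a fixed neighborhood of $0$ and $\psi_n'\ge R+2\kappa$ on a fixed neighborhood of $1$. This proves the inequality on those neighborhoods. On the remaining compact interval it follows from uniform convergence, after decreasing $\kappa$. $\square$

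For finitely supported $Q$, let $\hat J_s(Q)$ be the infimum of $\mathrm{KL}(P\|Q)$ over all $P$ that are strict for $s$ and are not point masses. The mean of such a $P$ can be adjusted by moving a little mass between two atoms. So Lemma 4 shows that $\hat J_s(Q)$ is upper semicontinuous in $s$.

**Lemma 5.** *For every $\epsilon>0$ there is a finitely supported $Q$ such that $\hat J_s(Q)$ is bounded on $[s_0,s_1]$ and $\mathbb E[\sigma^2\hat J_\sigma(Q)]\le\Phi+\epsilon$.*

*Proof.* Choose $Q_0$ on $[0,B]$ within $\epsilon/3$ of the infimum in (5). Put $Q_1=(1-\eta)Q_0+\eta\,\mathrm{Unif}[0,B]$, where $-\ln(1-\eta)=\epsilon/3$. Fix $s$ and $P\in\mathcal P_s$ with $\mathrm{KL}(P\|Q_0)<\infty$.

**Making $P$ strict.** Suppose first that the support of $P$ has endpoints $x_0<x_1$. Remove the top and bottom fractions $\alpha$ of $P$. Replace them by a uniform measure with the same total mass and mean, on an interval of length $(x_1-x_0)/2$. For small $\alpha$, this interval lies strictly between the two removed parts. Call the result $P^\alpha$. Since $P(N_s)=1$, its support is a compact subset of $N_s$.

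Compare $(v-a)_+$ with its chord over the inserted interval. It lies below the chord inside the interval and above it outside. So the replacement does not increase $\int(v-a)_+$, and it strictly decreases this integral for $x_0<a<x_1$. For the other $a\in N_s$, the integral equals $(g_s(1)-a)_+<\Gamma_s(a)$. Hence (4) is strict throughout $N_s$, and $P^\alpha$ is strict for $s$.

If $P$ is a point mass, define $P^\alpha$ by spreading mass $2\alpha$ uniformly over a fixed short interval centered at that point. By Lemma 4, it is strict for small $\alpha$.

In both cases, the log-sum inequality bounds $\mathrm{KL}(P^\alpha\|Q_1)$ by two terms. The retained part of $P$, compared with $(1-\eta)Q_0$, contributes $\mathrm{KL}(P\|Q_0)+\epsilon/3+o(1)$ as $\alpha\to0$, by dominated convergence. The inserted part, compared with $\eta\,\mathrm{Unif}[0,B]$, contributes $O(\alpha|\ln\alpha|)$.

**Rounding.** Round $v$ at random to its two neighbors in $\zeta\mathbb Z$, preserving the mean. Let $Q^\zeta$ be the image of $Q_1$. Rounding does not increase KL or decrease variance. By Lemma 4, it preserves strictness when $\zeta$ is small. Thus, for each $s$,

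$$\limsup_{\zeta\to0}\hat J_s(Q^\zeta)\le J_s(Q_0)+\epsilon/3 .$$

For a bound uniform in $s$, fix a uniform law on a short interval that is strict for scale $1$, and dilate it by $s^2$. These laws have bounded divergence from $Q_1$. By Lemma 4 and compactness of $[s_0,s_1]$, their roundings are all strict once $\zeta$ is small. So $\hat J_s(Q^\zeta)$ is uniformly bounded, and the reverse Fatou lemma completes the proof. $\square$

### B.3 Completing the proof

Take $Q$ from Lemma 5. Fill each codebook with $l_v=Q(v)l+O(1)$ independent words from $\mathcal N(0,\frac vK\mathrm{Id})$, for each atom $v$ of $Q$. This random code does not depend on $s$. Put

$$\mathcal E_d(s)=b\,(e^{2R_d}\mathbb E_{\rm code}D_s-s^2).$$

Let $s_d\to s$ in $[s_0,s_1]$. Let $P$ be strict for $s$ and not a point mass, and let $\rho>\mathrm{KL}(P\|Q)$. Round the weights of $P$ and move mass between two atoms. This gives laws $P_d\to P$ on the same support, with every $KP_d(v)$ an integer and

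$$D=s_d^2-e_{P_d}(1)=s_d^2e^{-2R_d+2\rho/b}+O(1/K).$$

In the notation of Lemma 3,

$$b\psi(1)=\ln l-\rho+o(1),\qquad h=\ln l-\mathrm{KL}(P\|Q)+o(1).$$

So the first condition in (17) eventually holds. Lemma 4 gives the second.

The assumption $K/(\ln l)^3\to\infty$ implies $d^{-1/4}+e^{-cb}=o(1/b)$. Lemma 3 therefore gives $\limsup\mathcal E_d(s_d)\le2s^2\rho$. Optimizing over $P$ and $\rho$,

$$\limsup\mathcal E_d(s_d)\le2s^2\hat J_s(Q).$$

This holds for every convergent sequence $s_d$, along every subsequence of parameters. By compactness, the functions $\mathcal E_d$ are eventually bounded above, uniformly on $[s_0,s_1]$. The reverse Fatou lemma gives $\limsup\mathbb E\,\mathcal E_d(\sigma)\le2(\Phi+\epsilon)$. Some code is at least as good as the average, and $\epsilon$ is arbitrary. This completes the proof of Theorem 1. $\square$

## Appendix C Proofs of Theorem 2 and Proposition 3

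Write $m_s=g_s(1)=s^2m_1$, and let $m_Q$ be the mean of $Q$.

*Proof of Theorem 2.* (a) For $Q$ on $[0,B]$, Pinsker's inequality gives $J_s(Q)\ge2(m_s-m_Q)^2/B^2$. Hence

$$\Phi\ge\frac{2s_0^2m_1^2}{B^2}\operatorname{Var}(\sigma^2)>0.$$

For each $l$, choose $K\ge(\ln l)^4$ such that $e^{2R}D^*-1$ is within $(\ln l)^{-2}$ of $\Delta(l)$ and $|R_d-R|\le(\ln l)^{-2}$. Theorem 1 then gives

$$\Delta(l)\ln l\to2R\Phi. \tag{20}$$

Next, $\Delta(l_0)>0$ for every $l_0\ge2$. Otherwise, for each $j$ there are codes with codebook size $l_0$, arbitrarily large $K$, and error at most $e^{-2R}(1+j^{-2})$. Merge their codebooks in groups of $j$, padding the last group with zero codebooks. This gives additive codes with codebook size $l_0^j$, the same error, and rate within $j^{-2}$ of $R$ when $K$ is large. As $j\to\infty$, this contradicts Theorem 1.

The least $l$ with $\Delta(l)\le\epsilon$ therefore tends to infinity as $\epsilon\to0$, and (20) gives its size.

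(b) Apply Lemma 3 with $s=1$, with $P$ the point mass at $v=1-e^{-2R_d}$, and with $l_v=l$. Here $b\psi(1)=\ln l=h$. Lemma 4 gives the second condition in (17), with $\kappa$ depending only on $R$. For large $l$ we obtain codes with

$$\sqrt{D_1}\le e^{-R_d}+C(d^{-1/4}+l^{-c}).$$

Choose $p$ levels in $[s_0,s_1]$ so that every $s$ in this interval is within $(s_1-s_0)/p$ of some level $w$. Using that level for $sG$ gives root mean squared error per coordinate at most $w\sqrt{D_1}+|s-w|$. Now square, average over $\sigma$, and let $K\to\infty$. The remaining bounded values of $l$ are covered by the zero code, after increasing $C$. $\square$

*Proof of Proposition 3.* (a) Choose $P_j\in\mathcal P_{\sigma_j}$ and put $Q=\sum_j\pi_jP_j$. Then $\sum_j\pi_j\mathrm{KL}(P_j\|Q)$ is the mutual information between $j\sim\pi$ and $v\sim P_j$. It is at most $H(\pi)$.

If some ratio is below $e^R$, take $P_j$ to be the law of $V_{\sigma_j}$. Two of these laws overlap, so the inequality is strict.

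If all ratios are at least $e^R$, the intervals $N_{\sigma_j}$ are disjoint. For every $Q$ we have $J_{\sigma_j}(Q)\ge-\ln Q(N_{\sigma_j})$, and Gibbs' inequality gives $\Phi\ge H(\pi)$.

(b) Direct integration gives $\nu:=\operatorname{Var}V_1=m_1^2(R\coth R-1)$.

For the upper bound, average $g_1'$ over $n$ equal subintervals of $[0,1]$. Shrink these averages toward $m_1$ by the factor $1-1/n$. The uniform law $Q$ on the resulting values is strict for scale $1$, and its variance $\nu_n$ tends to $\nu$. The law

$$P_s(v)=Q(v)\Big(1+\frac{(m_s-m_1)(v-m_1)}{\nu_n}\Big)$$

has mean $m_s$. By Lemma 4, it lies in $\mathcal P_s$ for $s$ near $1$. As $s\to1$,

$$\mathrm{KL}(P_s\|Q)=(1+o(1))\frac{(m_s-m_1)^2}{2\nu_n}.$$

Averaging over $\sigma$ and then letting $n\to\infty$ gives the upper bound. In particular, $\Phi\to0$.

For the lower bound, we may assume that $\sigma$ is not constant and that $B$ is fixed. Take $Q$ on $[0,B]$ with objective $(1+o(1))\Phi$. Then $J_s(Q)=o(1)$ for some $s=1+o(1)$. By Pinsker's inequality, $Q$ is within $o(1)$ in total variation of some $P\in\mathcal P_s$. Integrating (4) over $a$ gives $\operatorname{Var}P\le s^4\nu$. Hence $m_Q=m_1+o(1)$ and $\operatorname{Var}Q\le\nu+o(1)$.

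For every $s$ and small $t$, the variational inequality for KL gives

$$J_s(Q)\ge t(m_s-m_Q)-\tfrac12t^2\operatorname{Var}Q-O(|t|^3).$$

Take $t=(m_s-m_Q)/\nu$, which is $o(1)$ uniformly on the support of $\sigma$. Then

$$\mathbb E[\sigma^2J_\sigma(Q)]\ge(1-o(1))\frac{\mathbb E(m_\sigma-m_Q)^2}{2\nu}\ge(1-o(1))\frac{\operatorname{Var}(\sigma^2)}{2(R\coth R-1)}.\qquad\square$$
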